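# Vertex Cover with Shared Hard Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vertex cover with hard capacities when capacity is *shared*: the load of the chosen vertices must be supplied through a capacitated network. The usual problem is the case where this network is a star. Sharing destroys the submodularity on which the classical greedy algorithm relies.

We prove three results for a multigraph with edge set $E$. For the unweighted problem on an arbitrary network, we give a randomized $O(\log |E|)$-approximation algorithm, and show that improving this ratio by more than a constant factor is NP-hard. The algorithm is greedy with respect to the volume of a convex body of dual solutions. For the unweighted problem on a tree network, we give a 4-approximation algorithm. The weighted problem has no $2^{\log^{1-\epsilon}|E|}$-approximation for any fixed $\epsilon>0$, unless NP has quasi-polynomial time algorithms, even if capacity is shared only within disjoint pairs of vertices. Thus, on tree networks, the logarithmic separation between the weighted and unweighted problems found by Chuzhoy and Naor becomes almost polynomial.

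## 1 Introduction

An instance of *vertex cover with hard capacities* consists of a multigraph $G=(V,E)$ in which every vertex $v$ has a cost $w(v)$, a capacity $k(v)$, and a number $m(v)$ of available copies. A solution buys copies and assigns each edge to a bought copy of one of its endpoints, so that no copy of $v$ receives more than $k(v)$ edges. The total cost is to be minimized. Chuzhoy and Naor [7] discovered that weights change the nature of this problem. They gave a 3-approximation for unweighted simple graphs, and showed that the weighted problem is as hard as set cover.

In this model every vertex owns its capacity. Hard limits, however, are often placed on groups. The machines in a rack share an uplink, and the racks in a room share a power line. We ask what happens to the separation between the weighted and unweighted problems under such limits.

In vertex cover with *shared* hard capacities, the input also contains a *supply network* $H$. This is a directed graph with integer arc capacities and a source $s$, whose nodes include $V$. We require a flow in $H$ that delivers to every vertex one unit for each edge assigned to its copies. If $H$ is a star with large capacities, the requirement is void. If $H$ is a tree directed away from $s$, it bounds the total load of each set in a laminar family. We call this a *tree network*.

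Without sharing, the number of edges that a set of copies can cover is a submodular function of the set. With sharing it is not. Suppose that $a$ and $b$ share one unit of capacity, $c$ has one unit of its own, and $z$ has none. Let the edges be $ac$ and $bz$. Once $a$ is bought, neither $b$ nor $c$ increases the coverage alone, but together they do.

**Prior Work** For the unweighted problem without sharing, Gandhi *et al.* [13] improved the ratio of [7] to 2. Saha and Khuller [21] obtained a constant ratio for multigraphs, which Cheung, Goemans and Wong [6] lowered by rounding an extreme point of a second linear program. Kao [17] and Wong [23] reached the ratio 2 for multigraphs, and $f$ for hypergraphs of rank $f$. A ratio below 2 is ruled out by the unique games conjecture [18], and a recent preprint [19] obtains the same bound assuming only P $\ne$ NP. The weighted problem has an $O(\log|E|)$-approximation by Wolsey's theorem on submodular cover [22].

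Dabas, Khuller and Rivkin [8] consider groups of *edges* with coverage requirements. We know of no earlier work in which the vertices share capacity. Choosing terminals that must together carry a given flow is the source location problem [1], which is a submodular cover problem. Our problem is a fixed-charge flow problem, and such problems are in general hard to approximate within almost polynomial factors [11, 5].

### 1.1 Our Contribution

We first give a deterministic 4-approximation for the unweighted problem on tree networks of any depth (Theorem 3). The natural linear program has an unbounded gap here. We strengthen it, cut the tree into pieces, and use an exchange argument to describe each piece by configurations that open at most one additional copy.

We then show that the weighted problem has no $2^{\log^{1-\epsilon}|E|}$-approximation, unless NP has quasi-polynomial time algorithms (Theorem 4). This holds for simple bipartite graphs, $\{0,1\}$ weights, and sharing within disjoint pairs.

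Our main result is that no supply network makes the unweighted problem that hard. For arbitrary networks we give a randomized $O(\log|E|)$-approximation (Theorem 10). This is optimal up to a constant factor unless NP $\subseteq$ BPP (Theorem 5).

The algorithm puts prices on an ordinary vertex cover of size $R\le 2\,OPT$. The prices certifying that the current solution is infeasible define a convex body, and we buy the copy that shrinks its volume the most. Volume is the progress measure of the center-of-gravity method (see [3]), and Blikstad *et al.* [4] applied that method to a dual polytope to select few edges containing a maximum matching. In our setting a single copy need not cut off the centroid, and the standard greedy analysis gives only $O(OPT\cdot R\log|E|)$ copies. We prove the bound $O((OPT+R)\log|E|)$.

Section 3 treats tree networks, Section 4 contains the hardness results, and Section 5 treats general networks. Section 6 extends the algorithms to hypergraphs on tree networks and to fixed-charge flows.

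## 2 Preliminaries

The graph has no loops, and its edges are listed one by one. We assume that $E\neq\emptyset$ and that the instance is feasible. We may also assume that $1\le m(v)\le|E|$, and that the only arc at $s$ is an outgoing arc of capacity $|E|$.

Let $\mathcal C$ be the set of all copies, and let $v^1$ be the first copy of $v$. For $\ell\in\mathbb R_{\ge0}^{\mathcal C}$, write $\ell(v)$ for the sum of $\ell$ over the copies of $v$. We call $\ell$ *supplied* if $\ell(c)\le k(v)$ for every copy $c$ of every $v$, and some flow in $H$ delivers $\ell(v)$ to each $v$. A set $T\subseteq\mathcal C$ is a *cover* if the edges can be assigned to copies in $T$ of their endpoints so that the load vector is supplied.

**Lemma 1** *Whether $T$ is a cover can be decided in polynomial time. Moreover, $T$ is a cover whenever there are a supplied vector $\ell$ vanishing outside $T$ and a fractional assignment of edges to endpoints that gives each $v$ the total $\ell(v)$.*

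**Proof:** Extend $H$ by an arc of capacity $k(v)$ from each $v$ to each of its copies in $T$. Add unit arcs from these copies to their incident edges, and from every edge to a sink. Assignments are the integral flows of value $|E|$. The hypothesis gives a fractional flow of this value, so an integral one exists. □

We use *conformal decomposition* of flows twice. The difference $F'-F$ of two flows is a nonnegative combination of simple paths and cycles that traverse an arc forward only if $F'>F$ on it, and backward only if $F'<F$ on it. Adding any of these terms to $F$ gives a flow that lies between $F$ and $F'$ on every arc.

## 3 Vertex Cover on Tree Networks

In this section all costs are 1 and $H$ is a tree. Attach every copy of $v$ as a leaf below $v$, by an arc of capacity $k(v)$, and discard the branches that contain no copy. By inserting arcs of capacity $|E|$ we make the tree binary. A vector is now supplied iff the total load below each arc is at most the capacity of that arc.

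### 3.1 The Linear Program

It is not enough to add the capacities of the tree to the linear program of [7]. Take vertices $u,v_1,\dots,v_n$, each with one copy. Join $v_j$ to $u$ by $k(v_j)=n2^j$ parallel edges. For each $j$, let $\{v_j,\dots,v_n\}$ share the capacity $2^{n+1}-2^j$. Give $u$ a private capacity of $|E|-(2^{n+1}-2)$.

Opening $u$ fully and every $v_j$ to the extent $1/n$, with load $2^j$, is a fractional solution of cost 2. In any cover, $v_1,\dots,v_{j-1}$ carry at least $2^j-2$ edges. So for each $j\ge2$ the cover contains some $v_i$ with $j-2-\log_2 n<i<j$. The gap is therefore $\Omega(n/\log n)=\Omega(\log|E|/\log\log|E|)$.

Instead, let $Q$ be the convex hull of the pairs $(\chi_T,\ell)$ in which $T\subseteq\mathcal C$, and $\ell$ is an integral supplied vector vanishing outside $T$. We use the following program.

$$
\begin{aligned}
\min\quad &\textstyle\sum_{c\in\mathcal C}x(c) &&\text{(TVC)}\\
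\text{s.t.}\quad &y(e,u)+y(e,v)=1 &&\text{for all } e=uv\in E\\
&0\le y(e,v)\le x(v^1) &&\text{for all } e\in E,\ v\in e\\
&\textstyle\sum_{e\ni v}y(e,v)=\ell(v) &&\text{for all } v\in V\\
&(x,\ell)\in Q.
\end{aligned}
$$

This is a relaxation, since a cover that uses $v$ may be assumed to contain $v^1$. A linear function can be optimized over $Q$ by dynamic programming, with one table entry for each node and each total load in $\{0,\dots,|E|\}$. By the equivalence of optimization and separation [14], we can therefore solve (TVC) in polynomial time, and write the resulting $(x,\ell)$ as a convex combination of polynomially many of the defining pairs.

### 3.2 A 4-Approximation Algorithm

Fix an optimal solution $(x,\ell,y)$ of (TVC).

**Step 1: (Cutting the tree)** Let $U=\{u: x(u^1)\ge\frac12\}$. Every edge has an endpoint in $U$. We buy $u^1$ for each $u\in U$, and call all other copies *optional*. The *mass* of a part of the tree is the sum of $x$ over its optional copies. Let $X$ be the total mass.

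Process the tree from the leaves upward. Whenever the mass still attached below a node exceeds 1, cut the arc to its heavier child. Each cut detaches a mass greater than $\frac12$. Hence there are at most $2X$ cut arcs, and they divide the tree into *pieces* of mass at most 1.

The *outlets* of a piece are its copies and the cut arcs leaving it downward. A nonnegative vector on the outlets determines a flow from the top of the piece. The vector is *admissible* if this flow respects the capacities of the piece, including that of the arc entering it.

A supplied vector induces an admissible vector on every piece. Conversely, admissible vectors for all the pieces define a supplied vector provided they *agree*, meaning that the value on each cut arc equals the sum of the vector of the piece below it.

**Step 2: (Separating the copies)** Apply the next lemma to every piece.

**Lemma 2** *In polynomial time, the vector induced by $\ell$ on a piece $P$ can be written as*
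$$\Big(1-\sum_{j\in J_P}t_j\Big)z_P+\sum_{j\in J_P}t_jz_j, \tag{1}$$
*where the $t_j$ are positive and sum to at most the mass of $P$. All the vectors are admissible, $z_P$ vanishes on the optional copies, and each $z_j$ is positive on exactly one optional copy.*

**Step 3: (Sparsifying)** Keep the vectors in (1) fixed, and regard the coefficients $t$ of all pieces as variables. Let $\ell^t(c)$ be the value that (1) gives to the copy $c$. Let $W=\{v\notin U:\ell(v)>0\}$. For $v\in W$ define
$$y^t(e,v)=y(e,v)\frac{\ell^t(v)}{\ell(v)},\qquad \sigma^t(v)=x(v^1)\frac{\ell^t(v)}{\ell(v)}.$$
For an edge $e=uv$ with $v\in W$, set $y^t(e,u)=1-y^t(e,v)$. On all other edges let $y^t=y$. All these quantities are affine in $t$. Find an optimal extreme point $t^*$ of the program

$$
\begin{aligned}
\min\quad&\textstyle\sum_j t_j+\sum_{v\in W}\sigma^t(v)\\
\text{s.t.}\quad&\textstyle\sum_{j\in J_P}t_j\le1 &&\text{for every piece } P &&\text{(a)}\\
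&\sigma^t(v)\le 1&&\text{for all } v\in W &&\text{(b)}\\
&\text{the vectors (1) agree}&&\text{at every cut arc} &&\text{(c)}\\
&\textstyle\sum_{e\ni u}y^t(e,u)=\ell^t(u)&&\text{for all } u\in U &&\text{(d)}\\
&t\ge0.
\end{aligned}
$$

For every $j$ with $t^*_j>0$, buy the optional copy of $z_j$. The idea of rescaling the edges of a vertex proportionally and passing to an extreme point is taken from [6].

### 3.3 Analysis

**Proof of Lemma 2:** The decomposition of $(x,\ell)$ expresses the induced vector as a convex combination $\sum_i\lambda_iz^i$ of admissible vectors. Let $n_i$ be the number of optional copies on which $z^i$ is positive. Then $\sum_i\lambda_in_i$ is at most the mass of $P$, and so at most 1.

Let $\lambda$ be the total weight of the terms with $n_i=0$, and let $z_P$ be their weighted average, or zero if there are none. We have
$$\sum_{i:\,n_i\ge1}\lambda_i(n_i-1)\le 1-(1-\lambda)=\lambda .$$
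So it suffices to write $z^i+(n_i-1)z_P$, for $n_i\ge1$, as a sum of $n_i$ admissible vectors with one optional copy each. Each of them then receives the coefficient $\lambda_i$.

Let $z$ be admissible and positive on an optional copy $c$. Decompose the flow $z-z_P$ conformally into paths, and let $D$ be the sum of the paths that end at $c$. Both $z_P+D$ and $z-D$ are admissible. No path starts at an optional copy, because $z_P$ vanishes there. Hence $D$ equals $z(c)$ at $c$ and vanishes on the other optional copies. Thus $c$ is the only optional copy of $z_P+D$, and $z-D$ has one optional copy fewer than $z$. Starting from $z^i$, repeat this $n_i-1$ times. □

**Theorem 3** *For unweighted vertex cover with shared hard capacities on a tree network, the algorithm finds a cover of size at most $4\,OPT$ in polynomial time.*

**Proof:** We first check feasibility. By (a), the vectors (1) at $t^*$ are admissible, so by (c) the vector $\ell^{t^*}$ is supplied. It vanishes on the copies that were not bought. For $v\in W$ we have $0\le y^{t^*}(e,v)\le\sigma^{t^*}(v)\le1$, so $y^{t^*}$ is a fractional assignment.

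This assignment gives each $v$ the total $\ell^{t^*}(v)$. For $v\in U$ this is (d), and for $v\in W$ it follows from the definition of $y^t$. For any other $v$ both sides are zero, since all the vectors in (1) vanish on the copies of $v$. By Lemma 1, the bought copies form a cover.

We now bound its size. The coefficients given by Lemma 2 are feasible in Step 3, with value at most $X+\sum_{v\in W}x(v^1)\le2X$. The number of positive coordinates of the extreme point $t^*$ is at most the number of tight constraints among (a)–(d). Each tight constraint of type (a) or (b) accounts for a separate unit of the objective, so there are at most $2X$ of these. There are at most $2X$ constraints (c), and $|U|$ constraints (d). Together with Step 1, the number of copies bought is at most
$$2|U|+4X\le 4\sum_{u\in U}x(u^1)+4X=4\sum_{c}x(c)\le 4\,OPT.\qquad\square$$

## 4 Hardness Results

### 4.1 The Weighted Problem

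A *label cover* instance is a bipartite graph with sides $I,J$, label sets $A,B$, and a map $\pi_g:A\to B$ for each edge $g=(i,j)$. We call these edges *constraints*. A labeling satisfies $g$ if $\pi_g$ sends the label of $i$ to the label of $j$.

We use the following consequence of [2, 20] (see [12] for regularity). Fix $\epsilon>0$ and assume NP $\not\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$. Then no polynomial time algorithm distinguishes satisfiable biregular instances of size $N$ from those in which every labeling satisfies at most a fraction $\delta=2^{-\log^{1-\epsilon}N}$ of the constraints.

We may assume that $|I|=|J|=n$ and that all degrees equal $D$. To arrange this, replace each vertex of $I$ by $|J|$ clones and each vertex of $J$ by $|I|$ clones, and repeat each constraint between all pairs of clones of its ends. The best satisfiable fraction does not change.

**Theorem 4** *Unless* NP $\subseteq$ DTIME$(n^{\mathrm{polylog}\,n})$, *weighted vertex cover with shared hard capacities has no polynomial time $2^{\log^{1-\epsilon}|E|}$-approximation, for any fixed $\epsilon>0$. This holds for simple bipartite graphs with $\{0,1\}$ weights and unit multiplicities, in which capacity is shared only within disjoint pairs.*

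**Proof:** The vertices of weight 1 are $a_{i,\alpha}$ for $(i,\alpha)\in I\times A$, and $b_{j,\beta}$ for $(j,\beta)\in J\times B$. The following vertices have weight 0.

- For each $(j,\beta)$, a vertex $z_{j,\beta}$. The pair $\{b_{j,\beta},z_{j,\beta}\}$ shares a capacity of $D$.
- For each $g=(i,j)$ and each $\beta$, a vertex $u_{g,\beta}$, adjacent to $z_{j,\beta}$ and to every $a_{i,\alpha}$ with $\pi_g(\alpha)=\beta$.
- For each $g=(i,j)$, a vertex $t_g$, adjacent to every $b_{j,\beta}$.

As in the reduction of [7], the vertices $u_{g,\beta}$ and $t_g$ have capacity one less than their degree. Every other vertex has capacity equal to its degree. Note that $b_{j,\beta}$ and $z_{j,\beta}$ both have degree $D$.

Suppose a labeling satisfies all constraints. Buy the $2n$ vertices that represent it, and all vertices of weight 0. Each bought $a_{i,\alpha}$ covers all its edges. If $\beta$ is the label of $j$, then $b_{j,\beta}$ covers all its edges, and otherwise $z_{j,\beta}$ covers all its edges. Every $u_{g,\beta}$ and every $t_g$ now has a covered edge, and can cover the rest. So $OPT\le 2n$.

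Conversely, consider a cover of cost at most $\tau n$, and let $L(i)$ and $L(j)$ be the sets of labels it buys. Call $g=(i,j)$ *good* if $\pi_g(L(i))$ meets $L(j)$.

Fix $j$. Each of its $D$ vertices $t_g$ leaves an edge to a neighbor, so the vertices $b_{j,\beta}$ have total load at least $D$. By the shared capacity, the load of $b_{j,\beta}$ is at most the number of edges of $z_{j,\beta}$ that are covered by their other endpoint $u_{g,\beta}$. Such an endpoint must leave an edge to some $a_{i,\alpha}$, so $\beta\in\pi_g(L(i))$. It follows that $j$ lies in at least $D/|L(j)|$ good constraints.

At least $n/2$ vertices $j$ have $|L(j)|\le2\tau$, and they lie in at least $nD/(4\tau)$ good constraints. The vertices $i$ with $|L(i)|>8\tau^2$ lie in at most $nD/(8\tau)$ constraints. Choosing a random label from each nonempty list thus satisfies an expected fraction of at least
$$\frac1{8\tau}\cdot\frac1{2\tau\cdot8\tau^2}=\frac1{128\tau^4}.$$
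In the unsatisfiable case this forces $\tau\ge(128\delta)^{-1/4}$. The reduction has polynomial size and $\epsilon$ is arbitrary, so the theorem follows. □

### 4.2 The Unweighted Problem on General Networks

**Theorem 5** *For some constant $c>0$, it is NP-hard to approximate the unweighted problem on general networks within $c\log|E|$, even for simple bipartite graphs with unit multiplicities.*

**Proof:** Take $n$ disjoint replicas of a set cover instance with $n$ elements and optimum $\tau$. Let $G$ be the complete bipartite graph between all the replicated sets and $n$ new vertices, called hubs. Individual capacities equal degrees. The network has unit arcs from the source to each replicated element, and from each element to the sets that contain it. The hubs share a separate supply of $|E|-n^2$.

The total supply is exactly $|E|$. Hence every element must send its unit to a bought set, and the bought sets cover each replica. Conversely, given a set cover of each replica, assign each element to one of its sets. A set that receives $r\le n$ elements covers $r$ of its edges, and the hubs cover all remaining edges. Therefore $n\tau\le OPT\le n\tau+n\le 2n\tau$. The claim follows, since set cover is NP-hard to approximate within some constant times the logarithm of the instance size [9]. □

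## 5 Vertex Cover on General Networks

In this section all costs are 1 and $H$ is arbitrary. Write $M=OPT$, and note that $M\le|E|$. Let $U$ be the set of endpoints of a maximal matching in $G$, so that $R=|U|\le2M$. For each edge choose an endpoint in $U$ as its *owner*, and let $d(u)$ be the number of edges owned by $u$.

Extend $H$ by a node $\hat v$ for each $v\in V$. Each copy of $v$ becomes an arc $(v,\hat v)$ of capacity $k(v)$. Each edge with owner $u$ and other endpoint $v$ becomes an arc $(\hat v,\hat u)$ of capacity 1.

A *$T$-flow* is a flow $F$ that respects the capacities, uses only copies in $T$, and is conserved everywhere except at $s$ and at the nodes $\hat u$ with $u\in U$. Let $b_F\in\mathbb R^U$ be its vector of net inflows at these nodes. For prices $p\in[0,1]^U$ define
$$h_T(p)=\min_{F\text{ a $T$-flow}}\ p\cdot(d-b_F),\qquad \Delta_T=\max_{p\in[0,1]^U}h_T(p).$$
The function $h_T$ is concave, and can be evaluated and maximized by linear programming. The zero flow shows that $h_T\le|E|$. The copy arcs together carry at most $|E|$ units, and so do the edge arcs, so $h_T\ge-2|E|$. By the minimax theorem,
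$$\Delta_T=\min_{F\text{ a $T$-flow}}\ \sum_{u\in U}\max\{0,\,d(u)-b_F(u)\}.\tag{2}$$

**Lemma 6** *If $T$ is a cover, some $T$-flow has $b_F=d$. If $T$ is not a cover, then $\Delta_T\ge1$.*

**Proof:** Given an assignment, send the load of each copy through its arc, and send one unit on the arc of each edge that is not assigned to its owner. This gives $b_F=d$.

Now suppose that $\Delta_T<1$, and decompose a minimizer of (2) into paths and cycles. The paths that start at $s$ deliver at least $|E|-\Delta_T$ units, counting at most $d(u)$ at each $\hat u$. By integrality of maximum flows, there is an integral $T$-flow with $b_F=d$. Assign each edge to its owner if its arc is empty, and to its other endpoint otherwise. The balance at $\hat v$ shows that the number of edges assigned to $v$ equals the flow through its copies. So $T$ is a cover. □

Let $q=9R$, and define the convex body
$$K_T=\{(p,\xi)\in[0,1]^U\times\mathbb R^q:\ 0\le\xi_i\le h_T(p)\text{ for all }i\}.$$
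Its volume is $\Phi(T)=\int\max\{0,h_T(p)\}^q\,dp$.

**Algorithm Greedy Volume:**

1. Set $T=\emptyset$.
2. If $T\cup\{c\}$ is a cover for some copy $c$, return it.
3. Estimate $\Phi(T\cup\{c\})$ for every $c\notin T$, within a factor of $e^{\eta}$, where $\eta=1/(36|E|)$.
4. Add to $T$ a copy with the smallest estimate, and go to Step 2.

The analysis needs two lemmas. For $c\notin T$, let $g_c(p)=h_T(p)-h_{T\cup\{c\}}(p)\ge0$ be the gain of $c$ at prices $p$. The first lemma shows that copies no longer complement one another once the prices are fixed.

**Lemma 7** *Let $S$ be a set of copies disjoint from $T$.*

*(i) If $F$ is a $T$-flow and $F'$ is a $(T\cup S)$-flow, then $F'-F=D_0+\sum_{c\in S}D_c$, where $F+D_0$ is a $T$-flow, and $F+\sum_{c\in S'}D_c$ is a $(T\cup S')$-flow for every $S'\subseteq S$.*

*(ii) For every $p$, we have $h_T(p)-h_{T\cup S}(p)\le\sum_{c\in S}g_c(p)$.*

**Proof:** Merge $s$ and all nodes $\hat u$ with $u\in U$ into a single node $r$. Then $F'-F$ is a circulation. Decompose it conformally into simple cycles.

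Suppose a cycle traverses a copy of $v$ forward. If $v\in U$, it thereby enters $r$. If $v\notin U$, the only neighbors of $\hat v$ are $v$ and $r$. So the cycle either closes at once, backward along another copy of $v$, or enters $r$ in its next step. A simple cycle enters $r$ at most once, and hence traverses at most one copy forward.

Copies in $S$ carry no flow in $F$, so they are only traversed forward. Each cycle therefore contains at most one of them. Let $D_c$ be the sum of the cycles through $c$, and $D_0$ the sum of the remaining cycles. This proves (i).

For (ii), take $F$ and $F'$ optimal for $p$. Then $p\cdot b_{D_0}\le0$ and $p\cdot b_{D_c}\le g_c(p)$, while these terms sum to $h_T(p)-h_{T\cup S}(p)$. □

For the next two lemmas, fix a set $T$ that is not a cover, and write $h=h_T$ and $\Delta=\Delta_T$. Expectations refer to a uniform point $(p,\xi)$ of $K_T$. Lemma 8 is a variant of a standard estimate from simulated annealing (compare [16]).

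**Lemma 8** $\mathbf E[h(p)]\ge\frac9{10}\Delta$.

**Proof:** For $0\le t<\Delta$, let $A(t)$ be the volume of $\{p:h(p)\ge t\}$. Shrinking this set toward a maximizer of $h$ and using concavity, we see that $A(t)/(\Delta-t)^R$ is nondecreasing. Also,
$$\mathbf E[h]=\frac{(q+1)\int_0^\Delta t^qA(t)\,dt}{q\int_0^\Delta t^{q-1}A(t)\,dt}.$$
The density proportional to $t^{q-1}(\Delta-t)^R$ on $[0,\Delta]$ has mean $\Delta q/(q+R+1)$. Reweighting it by a nondecreasing function cannot lower its mean. Hence $\mathbf E[h]\ge\Delta(q+1)/(q+R+1)\ge\frac9{10}\Delta$. □

We also use Grünbaum's theorem [15]: on a convex body, a linear function is at least its mean on at least a $1/e$ fraction of the volume. The usual greedy argument would remove a fraction $1/M$ of the volume in each iteration. The next lemma removes a constant fraction when $R$ and $M$ are comparable.

**Lemma 9** *Some copy $c\notin T$ satisfies $\Phi(T\cup\{c\})\le\big(1-\frac{R}{8R+M}\big)\Phi(T)$.*

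**Proof:** Let $O$ be the set of copies of an optimal cover that are not in $T$. Let $F$ attain the minimum in (2), so that $p\cdot(d-b_F)\le\Delta$ for all $p$. Let $F'$ be a $(T\cup O)$-flow with $b_{F'}=d$. Apply Lemma 7(i), and put $w_c=b_{D_c}$ for $c\in O$. These vectors do not depend on $p$.

The $T$-flow $F+D_0$ shows that
$$h(p)\le\sum_{c\in O}w_c\cdot p.\tag{3}$$
For any $S\subseteq O$, the flow $F+\sum_{c\in S}D_c$ shows that $h_{T\cup S}(p)\le\Delta-\sum_{c\in S}w_c\cdot p$. With Lemma 7(ii), this gives
$$\sum_{c\in S}g_c(p)\ \ge\ \sum_{c\in S}w_c\cdot p-(\Delta-h(p))\qquad\text{for all $p$ and all }S\subseteq O.\tag{4}$$

Let $\gamma_c=\mathbf E[w_c\cdot p]$, let $O^+=\{c\in O:\gamma_c>0\}$, and let $\Gamma=\sum_{c\in O^+}\gamma_c$. By (3) and Lemma 8, $\Gamma\ge\frac9{10}\Delta$.

We cannot afford to lose the term $\Delta-h(p)$ once for each copy. We lose it only once, by applying (4) to a set that depends on $p$. Define
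$$B(p)=\{c\in O^+: w_c\cdot p\ge\gamma_c\},\qquad S(p)=\{c\in B(p):g_c(p)<\gamma_c\}.$$
Then
$$\sum_{c\in O^+}\min\{g_c(p),\gamma_c\}\ \ge\sum_{c\in B(p)\setminus S(p)}\gamma_c+\sum_{c\in S(p)}g_c(p)\ \ge\sum_{c\in B(p)}\gamma_c-(\Delta-h(p)).$$
By Grünbaum's theorem, each $c\in O^+$ lies in $B(p)$ with probability at least $1/e$. Taking expectations and using Lemma 8,
$$\sum_{c\in O^+}\mathbf E\big[\min\{g_c,\gamma_c\}\big]\ \ge\ \frac\Gamma e-\frac\Delta{10}\ \ge\ \frac\Gamma e-\frac\Gamma9\ \ge\ \frac\Gamma4.\tag{5}$$

Let $a_c=\mathbf E[\min\{1,qg_c/\Delta\}]$, and let $a$ be the largest $a_c$ over $c\in O^+$. For every $p$,
$$\min\{g_c,\gamma_c\}\le\Big(\gamma_c+\frac\Delta q\Big)\min\Big\{1,\frac{qg_c}\Delta\Big\}.$$
Since $|O^+|\le M$ and $\Delta/q\le\Gamma/(8R)$, inequality (5) gives $\frac14\le a\big(1+\frac M{8R}\big)$. That is, $a\ge 2R/(8R+M)$.

Finally, take $c$ with $a_c=a$. Using $h\le\Delta$, and $e^{-t}\le1-\frac12\min\{1,t\}$ for $t\ge0$, we get
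$$\frac{\Phi(T\cup\{c\})}{\Phi(T)}=\mathbf E\Big[\max\Big\{0,1-\frac{g_c}{h}\Big\}^q\Big]\le\mathbf E\big[e^{-qg_c/\Delta}\big]\le1-\frac a2.\qquad\square$$

**Theorem 10** *For unweighted vertex cover with shared hard capacities on an arbitrary network, Algorithm Greedy Volume runs in randomized polynomial time and returns a cover. With probability at least $\frac34$, its size is at most*
$$1+20(8R+OPT)\ln(6|E|)=O(OPT\cdot\log|E|).$$

**Proof:** Suppose $T$ is not a cover, and let $p^*$ maximize $h_T$. Put $\lambda=1/(6|E|)$. By Lemma 6 and concavity, on the cube $(1-\lambda)p^*+\lambda[0,1]^U$ we have
$$h_T\ge(1-\lambda)-2\lambda|E|\ge\tfrac12.$$
Thus $K_T$ contains a box that we can compute, and
$$2^{-q}(6|E|)^{-R}\le\Phi(T)\le|E|^q.\tag{6}$$

The algorithm of Dyer, Frieze and Kannan [10] takes a convex body, given by a membership oracle together with an inner and an outer ball. It estimates the volume within a factor $e^\eta$, with failure probability $\delta$, in time polynomial in the dimension, the encoding length, $1/\eta$ and $\log(1/\delta)$. It applies to every body in Step 3. We make at most $|\mathcal C|^2$ calls, so we may choose $\delta$ such that all estimates are correct with probability at least $\frac34$. Assume that they are.

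Let $\theta=R/(8R+M)$, so that $\theta\ge1/(9|E|)=4\eta$. By Lemma 9, every execution of Step 4 multiplies $\Phi$ by at most $e^{-\theta+2\eta}\le e^{-\theta/2}$. The set obtained is still not a cover, so it satisfies (6). The two bounds in (6) differ by a factor of at most $(6|E|)^{10R}$. Hence Step 4 is executed at most $20R\ln(6|E|)/\theta=20(8R+M)\ln(6|E|)$ times. Step 2 adds one more copy. □

## 6 Extensions

### 6.1 Hypergraphs

Suppose that each edge has at most $f$ endpoints, where $f\ge2$. This is set cover with shared hard capacities and element frequency at most $f$.

**Theorem 11** *On tree networks, the unweighted problem for hypergraphs of rank $f$ has a polynomial time $\min\{2f,f+3\}$-approximation.*

**Proof:** Follow Section 3, with $\sum_{v\in e}y(e,v)=1$ in (TVC) and $U=\{u:x(u^1)\ge1/f\}$. Every edge $e$ has an endpoint $u\in U$ with $y(e,u)>0$. Multiply $\sigma^t(v)$ by $f-1$, both in (b) and in the objective. The endpoints outside $U$ then cover at most one unit of each edge in total. Define $y^t$ on $e\cap U$ by dividing the remainder in proportion to $y$.

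Let $X_0=\sum_{v\notin U}x(v^1)$, and let $Z\le OPT$ be the value of (TVC). The proof of Theorem 3 shows that the output is a cover, and that Step 3 buys at most $|U|+3X+(f-1)X_0$ copies. The total is at most $2|U|+(f+2)X\le2fZ$.

Alternatively, buy nothing in Step 1 and declare every copy optional. Then $X=Z$, and the total is at most $|U|+(f-1)X_0+3Z\le(f+3)Z$. Return the smaller cover. □

### 6.2 Fixed-Charge Flows

Consider a directed network with $N$ arcs and integer capacities, in which every arc costs 0 or 1. We seek a cheapest set of arcs that supports a flow of a given integer value $D$ from $s$ to $t$.

**Theorem 12** *Suppose the instance is feasible and the arcs of cost 1 have at most $R$ distinct heads. Then a randomized polynomial time algorithm finds, with probability at least $\frac34$, a solution of cost $O((OPT+R)\log(2ND))$.*

**Proof:** Delete the arcs entering $s$, and lower all capacities to at most $D$. We may assume that the free arcs alone do not suffice. In Section 5, let the copies be the arcs of cost 1, and let $U$ consist of their heads and $t$. Put $d(t)=D$, and $d=0$ elsewhere.

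Lemma 6 holds by the same integrality argument. Lemma 7 holds because every arc of cost 1 enters the merged node $r$. Lemmas 8 and 9 use nothing further about the network. We now have $-ND\le h_T\le D$ and $OPT\le N$, so the proof of Theorem 10 applies with $\lambda=1/(4ND)$ and $\eta=1/(36N)$. □

We do not know whether the ratio 4 in Theorem 3 can be lowered to 2. We also leave open whether Theorem 10 extends to hypergraphs, or to load constraints given by an arbitrary polymatroid. Our proof of Lemma 7 covers neither case.
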